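\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\bp}{\bar{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\uU}{\underline{U}}
\newcommand{\Col}{C_{\rm ol}}
\newcommand{\Cco}{C_{\rm co}}

\begin{document}
\title{Joint Sensing and Communication over the Binary Fading Adder MAC: The Feedback Gain Has No Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters send data over a memoryless multiple access channel (MAC) and estimate its states from echoes, while the receiver knows the states. We ask when using the echoes for encoding increases the sum rate. For noiseless echoes and symbolwise optimal estimators, we give an eigenvalue condition on a full-support optimal open-loop input. Under this condition, and at interior distortions, the echoes help exactly when full cooperation does. For the binary-input channel $Y=S_1X_1+S_2X_2$ with independent Bernoulli($p$) states and output feedback, the echo helps for every $0<p<1$ and at every symmetric Hamming distortion above the minimum, except one. At that distortion the sum capacity is found in closed form. Without distortion constraints, the existing single-letter inner bounds for this model give no gain when $p\le1/8$. The true gain is positive but at most $p^3$, and the shortest code trees that gain anything have depth $\Theta(p^{-1}\ln(1/p))$ as $p\to0$.
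\end{abstract}

\section{Introduction}
Consider two radar-equipped transmitters that share a channel to a receiver with state information, as modeled by Kobayashi, Hamad, Kramer and Caire \cite{KHKC}. Each echo serves to estimate a state, and it may also be passed to the encoder. With one transmitter this second use is worthless \cite{KCK}. With two, it may allow the inputs to be correlated \cite{GW,CL}.

The example of \cite{KHKC} is $Y=S_1X_1+S_2X_2$ with Bernoulli($p$) states and echo $Y$. The unconstrained sum rate computed there visibly exceeds the no-feedback value only for $p>0.8$. A threshold is plausible. The echo does not reveal the states, so for small $p$ each transmitter learns less about its partner's message than the receiver does. We ask whether the threshold belongs to the channel or to the coding scheme, and show that it belongs to the scheme. Our contributions are:
\begin{itemize}
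\item a sufficient condition, for noiseless echoes and symbolwise optimal estimators, under which the echoes help if and only if full cooperation helps;
\item for the example, a determination of all interior distortion pairs at which the echo increases the sum rate, for every $0<p<1$;
\item for the example without distortion constraints, the code-tree depth needed for a gain, within a factor $2+o(1)$ as $p\to0$, and a proof that the inner bounds of \cite{KHKC,AWK,AW,Liu} miss the gain for $p\le1/8$.
\end{itemize}
The gain that we guarantee is very small for small $p$, and we do not determine its true order.

The inner bounds of \cite{KHKC,AWK,AW,Liu} extend Willems' scheme \cite{Willems}, in which each transmitter decodes part of the other's message. In our scheme the transmitters decode nothing. Each biases one input by a product of many functions of its own past inputs and echoes. The two products are weakly correlated, but what the receiver knows about either one decays faster than this correlation.

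The closest earlier result is that of Lapidoth and Wigger \cite{LW}, who showed that arbitrarily noisy feedback enlarges the Gaussian MAC capacity region. Like them, we place a short feedback code inside an ordinary MAC code; their inner code is linear. Correlation without common decoding is also used with perfect feedback in \cite{Ozarow,BL,VP}. We use Kramer's code trees \cite{Kramer}, and the observation of Noorzad, Effros and Langberg \cite{NEL} that a small input dependence can give a first-order gain. Our condition resembles maximal correlation \cite{Wit}. The amplification is in the spirit of Maurer's advantage distillation \cite{Maurer}, but needs no public discussion.

Section~\ref{sec:model} states the model and the results. Sections~\ref{sec:converse} and~\ref{sec:ach} contain the converse and the coding scheme. Section~\ref{sec:example} treats the example under distortion constraints.

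\section{System Model and Main Results}\label{sec:model}
All alphabets are finite and logarithms are natural. We write $\bar a=1-a$, $\KL$ for divergence, and $H_2$, $\KL_2$ for binary entropy and divergence.

The states $S_i=(S_{1i},S_{2i})$ are i.i.d., and the channel $P_{YZ_1Z_2|X_1X_2S}$ is memoryless. The two messages are independent and uniform. Transmitter $k=1,2$ chooses $X_{ki}$ from its message and its past echoes $Z_k^{i-1}$. It estimates $S_k^n$ from $(X_k^n,Z_k^n)$ under a bounded per-letter distortion $d_k$. The receiver observes $\tY=(Y,S)$, whose pmf for the input pair $x=(x_1,x_2)$ is denoted by $W_x$. For $D=(D_1,D_2)$, let $C(D)$ be the supremum of sum rates achievable with vanishing average error probability and with expected average distortions asymptotically at most $D_1,D_2$.

As in \cite{KHKC}, let $c_k(x_1,x_2)$ be the expected distortion, given the inputs, of the best estimator of $S_k$ from $(X_1,X_2,Z_1,Z_2)$. Put $c=(c_1,c_2)$. We make two assumptions.
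\begin{itemize}
\item[(A1)] \emph{Noiseless echoes:} $Z_1$ and $Z_2$ are functions of $(X_1,X_2,Y,S)$.
\item[(A2)] \emph{Symbolwise optimal estimators:} some estimator that uses only $(X_k,Z_k)$ attains $c_k(x_1,x_2)$ for all $x_1,x_2$.
\end{itemize}
The problem without distortion constraints is the case $d_k\equiv0$, for which (A2) is trivial.

Every code satisfies the Markov chain $S_{ki}-(X_{1i},X_{2i},Z_{1i},Z_{2i})-(X_k^n,Z_k^n)$. By (A2), its least distortion is therefore exactly $\frac1n\sum_i\EE[c_k(X_{1i},X_{2i})]$. The distortions thus act as joint input costs. The feasible set $\Dc$ consists of the $D$ with $\EE_P[c]\le D$ for some joint input pmf $P$.

Let $\Ic(P)=I(X_1X_2;Y|S)$ and define
\begin{align}
\Col(D)&=\max_{P_TP_{X_1|T}P_{X_2|T}:\ \EE[c]\le D} I(X_1X_2;Y|ST),\label{eq:ol}\\
\Cco(D)&=\max_{P:\ \EE_P[c]\le D}\Ic(P).\label{eq:co}
\end{align}
These are the sum capacities of open-loop encoders, which ignore the echoes, and of fully cooperating encoders. Standard arguments \cite{EK} give $\Col\le C\le\Cco$ and show that all three functions are concave and nondecreasing on $\Dc$. An \emph{optimal open-loop input at $D$} is a pmf $P_{X_1|T=t}P_{X_2|T=t}$ with $P_T(t)>0$ in a maximizer of \eqref{eq:ol}.

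For a random variable $f$, let $\|f\|^2=\EE[f^2]$ and $\Pi f=\EE[f|\tY]$. We say that a product input has \emph{hidden correlation} if there are real functions $f_1(X_1,Z_1)$ and $f_2(X_2,Z_2)$ with
\begin{equation}\label{eq:hidden}
\|\Pi f_1\|^2+\|\Pi f_2\|^2-2\,\EE[f_1f_2]<0 .
\end{equation}
The left side is a quadratic form in the values of $f_1$ and $f_2$. So \eqref{eq:hidden} asks whether one symmetric matrix has a negative eigenvalue.

\begin{theorem}\label{thm:general}
Assume (A1) and (A2), and let $D$ be interior to $\Dc$. Suppose that some optimal open-loop input at $D$ has full support and hidden correlation. Then
\[
C(D)>\Col(D)\quad\Longleftrightarrow\quad \Cco(D)>\Col(D).
\]
\end{theorem}

\begin{remark}
Hidden correlation cannot be omitted. Take binary inputs, independent fair bits $S_1,S_2$, Hamming distortion, $Y=(X_1,X_2)$ and $Z_k=(Y,S_k\cdot(X_1\oplus X_2))$. The messages stay independent given $\tY^{i-1}$, so $C=\Col$. Here $c_k=\frac12\one\{x_1=x_2\}$. For $0<D_1=D_2<1/4$, the strictly concave function $H(X_1X_2)$ has a non-product maximizer, so $\Cco>\Col$.
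\end{remark}

The \emph{binary fading adder MAC} is the example of \cite{KHKC}:
\begin{equation}\label{eq:adder}
Z_1=Z_2=Y=S_1X_1+S_2X_2,\qquad X_1,X_2\in\{0,1\}.
\end{equation}
The states $S_1,S_2$ are independent Bernoulli($p$) with $0<p<1$, and the distortion is Hamming distance. Let $\eta=\min\{p,\bp\}$. The interior of $\Dc$ is given by $D_1,D_2>0$ and $D_1+D_2>\eta$ (see Section~\ref{sec:example}).

\begin{theorem}\label{thm:example}
For the channel \eqref{eq:adder} and every interior $D$, the maximizer of \eqref{eq:co} is unique, and $C(D)=\Col(D)$ if and only if it is a product pmf. For $D_1=D_2>\eta/2$, this happens exactly at $D_1=D_2=D^*$, where
\[
D^*=\eta(1-a^*)+p\bp\,(a^*)^2,\qquad a^*=\frac{1}{1+2^{\,p-\eta/\bp}} .
\]
At this point $C(D^*,D^*)=2pH_2(a^*)-2p^2a^*(1-a^*)\ln2$.
\end{theorem}

We next measure how much memory a gain requires. A \emph{code tree} of depth $L$ for transmitter $k$ is a list of maps $z_k^{i-1}\mapsto x_{ki}$, $i=1,\dots,L$ \cite{Kramer}. Write $X_i=(X_{1i},X_{2i})$ for the input pair in slot $i$ when the meaning is clear.

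\begin{lemma}\label{lem:tree}
Assume (A1) and (A2), and let $A_1,A_2$ be independent random code trees of depth $L$. The sum rate $\frac1LI(A_1A_2;\tY^L)$ is achievable with distortions $\frac1L\sum_i\EE[c(X_i)]$. Moreover, for any pmf $Q$ that dominates all $W_x$,
\begin{equation}\label{eq:identity}
I(A_1A_2;\tY^L)=\sum_{i=1}^L\EE\big[\KL(W_{X_i}\|Q)\big]-\KL(P_{\tY^L}\|Q^L).
\end{equation}
\end{lemma}
\begin{proof}
Apply the MAC coding theorem \cite{EK} to the memoryless channel from $(A_1,A_2)$ to $\tY^L$. Over the random code, the empirical costs converge in probability to their means. Hence some code meets both the error and the cost requirements. By (A1), $X_i$ is a function of $(A_1,A_2,\tY^{i-1})$. The conditional pmf of $\tY^L$ given the trees is therefore $\prod_iW_{x_i}(\tilde y_i)$, which gives \eqref{eq:identity}.
\end{proof}

Let $C_L$ be the maximum of $\frac1LI(A_1A_2;\tY^L)$ over independent trees. By Lemma~\ref{lem:tree} and Fano's inequality, the unconstrained sum capacity is $C_\infty=\sup_LC_L$. For \eqref{eq:adder}, the open-loop value is $C_1=(2p\bp+\frac32p^2)\ln2$, attained by uniform inputs \cite{KHKC}. Define
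\[
q=p-\frac{p^2}{2},\qquad m_0=\frac{\ln(1/p)}{2\ln(1/\bp)},\qquad m_1=\left\lceil\frac{\ln(8/p)}{\ln(1/\bp)}\right\rceil .
\]

\begin{theorem}\label{thm:depth}
For the channel \eqref{eq:adder} and every $L\ge1$,
\begin{subequations}
\begin{align}
C_L-C_1&\le\min\big\{p^3,\ p\Pr[\mathrm{Bin}(L,2q)>m_0]\big\},\label{eq:upper}\\
C_L-C_1&\ge\frac{p^2\,16^{-m_1}}{120\,L}\Pr[\mathrm{Bin}(L-1,q)\ge m_1].\label{eq:lower}
\end{align}
\end{subequations}
In particular, $0<C_\infty-C_1\le p^3$. The least depth $L^*$ with $C_{L^*}>C_1$ satisfies $m_0<L^*\le m_1+1$, so that, as $p\to0$,
\[
\frac12-o(1)\le\frac{p\,L^*}{\ln(1/p)}\le1+o(1).
\]
\end{theorem}

Thus every fixed depth has a threshold in $p$, although the capacity has none. The existing single-letter inner bounds have a threshold as well.

\begin{proposition}\label{prop:known}
For the channel \eqref{eq:adder} with $p\le1/8$, every rate pair in the inner bound of \cite[Thm.~3]{Liu} satisfies $R_1+R_2\le C_1$. This bound, and the bounds of \cite{KHKC,AWK,AW} that it contains, are therefore strictly suboptimal.
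\end{proposition}
The proof is in Appendix~\ref{app:known}.

\section{Converse}\label{sec:converse}
This section proves \eqref{eq:upper}. Fix independent trees of depth $L$ for \eqref{eq:adder}, and let $P$ be the law that they induce. Let $Q$ be the law under i.i.d. uniform inputs. For a collection $V$ of channel variables, write $\Delta(V)=\KL(P_V\|Q_V)$.

With $\xi_k=2x_k-1$, direct evaluation gives $\KL(W_x\|Q_{\tY})=C_1+\frac12p^2\xi_1\xi_2\ln2$. By \eqref{eq:identity},
\begin{equation}\label{eq:G}
G:=I(A_1A_2;\tY^L)-LC_1=\frac{p^2\ln2}{2}\sum_{i=1}^L\EE[\xi_{1i}\xi_{2i}]-\Delta(Y^LS^L).
\end{equation}
So correlated inputs earn a reward, and any deviation that the receiver can see incurs a penalty.

We will use the function $\varphi(x)=(1+x)\ln(1+x)-x$. Since $\varphi(x)/x^2=\int_0^1\frac{1-s}{1+sx}\,ds$ is decreasing,
\begin{equation}\label{eq:phi}
(2\ln2-1)\,x^2\le\varphi(x)\le x^2,\qquad |x|\le1 .
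\end{equation}
For $a=(1+\alpha)/2$ we have
\begin{equation}\label{eq:Zdiv}
\KL_2\Big(pa\,\Big\|\,\frac p2\Big)=\frac p2\,\varphi(\alpha)+\Big(1-\frac p2\Big)\varphi\Big(\frac{-p\alpha}{2-p}\Big).
\end{equation}

\paragraph{An auxiliary output}
Following the parallel-channel idea of \cite{HW}, let $J=(S_1X_1,S_2X_2)$. It determines the echo, and its law given the inputs is a function of $x_1$ times a function of $x_2$. The trees are therefore independent given $J^{i-1}$, and so are $X_{1i}$ and $X_{2i}$.

Put $\alpha_{ki}=\EE[\xi_{ki}|J^{i-1}]$. The chain rule, \eqref{eq:phi} and \eqref{eq:Zdiv} give
\[
\Delta(J^L)\ge\frac p2(2\ln2-1)\sum_i\EE[\alpha_{1i}^2+\alpha_{2i}^2]\ge p(2\ln2-1)\sum_i\EE[\xi_{1i}\xi_{2i}].
\]
Since $\ln2<2(2\ln2-1)$, we obtain
\begin{equation}\label{eq:GJ}
G\le p\,\Delta(J^L)-\Delta(Y^LS^L).
\end{equation}

The pair $(Y,S)$ determines $J$ unless $Y=1$ and $S=(1,1)$. In that case $J$ is uniform on two values under $Q$. Hence $\Delta(J^L)\le\Delta(J^LS^L)\le\Delta(Y^LS^L)+Lp^2\ln2$. With \eqref{eq:GJ}, this gives $G\le Lp^3$, the first bound in \eqref{eq:upper}.

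\paragraph{A reverse data processing inequality}
We now show that the receiver sees a fixed fraction of the divergence that $J$ reveals in one slot.

\begin{lemma}\label{lem:reverse}
Let $\mu$ be any pmf on the input pairs $\{10,01,11\}$. Let $\mu_S$ and $\mu_J$ be its images under $P_{S|X_1X_2,Y=1}$ and $P_{J|X_1X_2,Y=1}$. Then
\[
\KL(\mu_S\|Q_{S|Y=1})\ge\bp^2\,\KL(\mu_J\|Q_{J|Y=1}).
\]
\end{lemma}
\begin{proof}
Let $\delta=|\mu(10)-\mu(01)|$ and $e(x)=\KL_2(\frac{1+x}2\|\frac12)$. The divergence on the right equals $e(\delta)$. Also,
\[
|\mu_S(10)-\mu_S(01)|=\bp\delta,\qquad r:=\mu_S(10)+\mu_S(01)=1-p\big(\mu(10)+\mu(01)\big)\le1-p\delta .
\]
The states $10$ and $01$ are equally likely under $Q_{S|Y=1}$. By the chain rule, the left side is at least $r\,e(\bp\delta/r)$. This is nonincreasing in $r$, because $e$ is convex and $e(0)=0$. The left side is thus at least $F(\delta)=(1-p\delta)\,e\big(\bp\delta/(1-p\delta)\big)$. Finally, $F(0)=F'(0)=0$ and
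\[
F''(\delta)=\frac{\bp^2}{(1-p\delta)(1-\delta)(1+\delta-2p\delta)}\ge\frac{\bp^2}{1-\delta^2}=\bp^2e''(\delta).\qedhere
\]
\end{proof}

We extend the lemma by replacing one coordinate at a time, as in the tensorization of the less noisy order \cite{PW}. Condition both $P$ and $Q$ on $Y^L=y^L$, and let $K$ be the number of ones in $y^L$. Let $\Delta_i$ be the divergence between the two conditional laws of $(S^i,J_{i+1}^L)$. Put $B=(S^{i-1},J_{i+1}^L)$. The slots are independent under $Q$, so
\begin{align*}
\Delta_i&=\KL(P_{B|y^L}\|Q_{B|y^L})+\EE\big[\KL(P_{S_i|B,y^L}\|Q_{S|Y=y_i})\big],\\
\Delta_{i-1}&=\KL(P_{B|y^L}\|Q_{B|y^L})+\EE\big[\KL(P_{J_i|B,y^L}\|Q_{J|Y=y_i})\big].
\end{align*}
The encoders see the states only through $Y$. Hence, given all inputs and $y^L$, the states are independent with laws $P_{S|X_1X_2Y}$.

If $y_i=1$, Lemma~\ref{lem:reverse} with $\mu=P_{X_i|B,y^L}$ gives $\Delta_i\ge\bp^2\Delta_{i-1}$. If $y_i\neq1$, then $J_i$ is determined and $\Delta_i\ge\Delta_{i-1}$. Therefore $\Delta_L\ge\bp^{2K}\Delta_0$. We also have $\Delta_0\le K\ln2$.

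Both divergences in \eqref{eq:GJ} contain the term $\Delta(Y^L)$, and $\bp^{2K}\ge p$ whenever $K\le m_0$. Averaging over $y^L$ gives
\[
G\le\EE[p\Delta_0-\Delta_L]\le pL\Pr[K>m_0].
\]
Now $K$ is at most the number of slots with $S_i\ne(0,0)$, which is $\mathrm{Bin}(L,2q)$. This proves \eqref{eq:upper}.

\section{Achievability}\label{sec:ach}
We first prove Theorem~\ref{thm:general}. One implication follows from $C\le\Cco$. For the other, suppose that $C(D)=\Col(D)<\Cco(D)$. We construct code trees that contradict this.

\paragraph{A supporting plane}
Since $D$ is interior, $C$ has a supergradient $\lambda\ge0$ at $D$. Put $\nu=C(D)-\lambda\cdot D$. By Lemma~\ref{lem:tree}, all independent trees satisfy
\begin{equation}\label{eq:plane}
I(A_1A_2;\tY^L)-\sum_{i=1}^L\lambda\cdot\EE[c(X_i)]\le L\nu .
\end{equation}
In particular, $\Ic(P)-\lambda\cdot\EE_P[c]\le\nu$ for every product pmf $P$. Since $\Col(D)=C(D)$, equality holds for every optimal open-loop input. Let $P_1P_2$ be such an input with full support and hidden correlation, and let $Q$ be the resulting pmf of $\tY$. Define
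\[
\ell(x)=\KL(W_x\|Q)-\lambda\cdot c(x)-\nu .
\]
For every joint input pmf $P$, with output pmf $PW$,
\begin{equation}\label{eq:single}
\Ic(P)-\lambda\cdot\EE_P[c]-\nu=\EE_P[\ell]-\KL(PW\|Q).
\end{equation}
Among product pmfs, this has its maximum value $0$ at the interior point $P_1P_2$. The divergence is of second order there. Varying one marginal at a time therefore gives
\begin{equation}\label{eq:centered}
\EE_{P_2}[\ell(x_1,X_2)]=\EE_{P_1}[\ell(X_1,x_2)]=0\qquad\text{for all }x_1,x_2 .
\end{equation}
If $\ell\le0$ everywhere, then \eqref{eq:single} gives $\Cco(D)\le\nu+\lambda\cdot D=C(D)$, contrary to assumption. So $\ell(x_1^0,x_2^0)>0$ for some pair. Let $u_k(x)=\one\{x=x_k^0\}-P_k(x_k^0)$. By \eqref{eq:centered},
\[
\kappa:=\EE_{P_1P_2}[u_1u_2\ell]=P_1(x_1^0)P_2(x_2^0)\,\ell(x_1^0,x_2^0)>0 .
\]

\paragraph{Encoding}
Take $f_1,f_2$ as in \eqref{eq:hidden}. Then $\EE[f_1f_2]>\|\Pi f_1\|\,\|\Pi f_2\|$. Scaling the two functions first by reciprocal factors and then by a common factor, we may assume that
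\[
|f_1|,|f_2|\le1,\qquad \rho:=\EE[f_1f_2]>\sigma^2,\qquad\text{where }\sigma:=\max_k\|\Pi f_k\| .
\]
Let $L=m+1$ and $0<\epsilon\le1$. Transmitter $k$ draws its first $m$ inputs i.i.d. from $P_k$. It draws its last input from the pmf
\begin{equation}\label{eq:scheme}
P_k(x)\big(1+\epsilon F_k\,u_k(x)\big),\qquad F_k=\prod_{i=1}^mf_k(X_{ki},Z_{ki}).
\end{equation}
Making the last draw in advance for every possible $z_k^m$ defines independent random trees.

\paragraph{Reward and penalty}
By \eqref{eq:centered}, the first $m$ slots contribute nothing to $\sum_i\EE[\ell(X_i)]$. The last slot contributes $\epsilon^2\kappa\,\EE[F_1F_2]=\epsilon^2\kappa\rho^m$.

The first $m$ outputs have law $Q^m$. Given $\tY^m$, the density of the last output with respect to $Q$ is
\[
1+\epsilon\,\EE[F_1|\tY^m]\,\Pi u_1+\epsilon\,\EE[F_2|\tY^m]\,\Pi u_2+\epsilon^2\,\EE[F_1F_2|\tY^m]\,\Pi(u_1u_2).
\]
The first $m$ slots are independent, so $\|\EE[F_k|\tY^m]\|=\|\Pi f_k\|^m\le\sigma^m$. Bounding the divergence by the $\chi^2$-divergence and using the triangle inequality gives
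\[
\KL(P_{\tY^L}\|Q^L)\le\epsilon^2(2\sigma^m+\epsilon)^2 .
\]
By \eqref{eq:identity}, the left side of \eqref{eq:plane} minus the right side is at least
\[
\epsilon^2\big[\kappa\rho^m-(2\sigma^m+\epsilon)^2\big].
\]
Since $\rho>\sigma^2$, we can choose $m$ with $\kappa\rho^m>4\sigma^{2m}$. The expression is then positive for small $\epsilon$. This contradicts \eqref{eq:plane} and proves Theorem~\ref{thm:general}.

\paragraph{An explicit gain for the binary channel}
To prove \eqref{eq:lower}, use uniform inputs in the first $L-1$ slots. Then $\Pr[Y=1]=q$ and
\[
\theta:=\Pr[X_k=0\,|\,Y=1]=\frac1{4-2p}\in\Big[\frac14,\frac12\Big].
\]
Take $f_1=1-X_1-\theta$ and $f_2=\theta-(1-X_2)$. Given $Y=1$, the following three facts hold.
\begin{itemize}
\item The inputs are not both zero, so $\EE[f_1f_2]=\theta^2$.
\item $\EE[1-X_1|S]$ equals $0$ for $S=(1,0)$, which has probability $\bp/(2-p)$, and equals $1/2$ otherwise. Hence $\EE[(\Pi f_1)^2]=\bp\theta^2$, and the same holds for $f_2$.
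\item $\Pi(f_1f_2)$ takes the values $\theta(\frac12-\theta)$ and $\theta(1-\theta)$, which lie in $[0,\frac14]$. Hence $\EE[(\Pi(f_1f_2))^2]\le\theta^2/4$.
\end{itemize}

Let $F_k$ be the product of $f_k$ over the first $m_1$ slots with $Y=1$. Set $F_k=0$ if fewer than $m_1$ of the first $L-1$ slots have $Y=1$. Let $\omega=\Pr[\mathrm{Bin}(L-1,q)\ge m_1]$. In slot $L$, transmitter $k$ draws $\xi_{kL}$ with mean $F_k/2$.

Given $\tY^{L-1}$, the last input pair has pmf $\frac14(1+\beta_1\xi_1+\beta_2\xi_2+\beta_3\xi_1\xi_2)$. Here $\beta_k=\frac12\EE[F_k|\tY^{L-1}]$ for $k=1,2$, and $\beta_3=\frac14\EE[F_1F_2|\tY^{L-1}]$. The $\chi^2$-divergence of the last output from its law under uniform inputs is
\[
p\bp(\beta_1^2+\beta_2^2)+p^2\Big(\tfrac12(\beta_1+\beta_2)^2+\beta_3^2\Big)\le p(\beta_1^2+\beta_2^2)+p^2\beta_3^2 .
\]
The first $L-1$ slots are independent given $Y^{L-1}$. Using \eqref{eq:G}, the three facts and $\bp^{m_1}\le p/8$, we get
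\[
G\ge\omega\,\theta^{2m_1}\Big(\frac{p^2\ln2}{8}-\frac p2\,\bp^{m_1}-\frac{p^2}{16}\,4^{-m_1}\Big)
\ge\omega\,16^{-m_1}p^2\Big(\frac{\ln2}8-\frac1{16}-\frac1{64}\Big).
\]
The last bracket exceeds $1/120$. This proves \eqref{eq:lower}. The bounds on $L^*$ follow by taking $L\le m_0$ in \eqref{eq:upper} and $L=m_1+1$ in \eqref{eq:lower}.

\section{Example}\label{sec:example}
We now prove Theorem~\ref{thm:example} by checking the hypotheses of Theorem~\ref{thm:general} at every interior $D$.

\subsection{Estimation Cost}
If $X_k=0$, the echo says nothing about $S_k$, and the best guess has error probability $\eta$. If $X_k=1$, use $\hat S_k=\one\{Y\ge1\}$. This estimate is correct unless both inputs are $1$ and $Y=1$. In that case $S_k$ is uniform even when both inputs are known. So (A2) holds, with\footnote{The costs listed in \cite[Sec.~V]{KHKC} are different because they weight the outputs by $P_Y$. We use $P_{Y|X_1X_2}$, as the definition of $c_k$ requires.}
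\begin{equation}\label{eq:cost}
c_k(x_1,x_2)=\eta(1-x_k)+p\bp\,x_1x_2 .
\end{equation}
The four cost vectors are $(\eta,\eta)$, $(0,\eta)$, $(\eta,0)$ and $(p\bp,p\bp)$. Since $2p\bp\ge\eta$, we have $\Dc=\{D\ge0:D_1+D_2\ge\eta\}$. Assumption (A1) is clear, and
\begin{equation}\label{eq:I}
\Ic(P)=p\bp\big(H(X_1)+H(X_2)\big)+p^2H(X_1+X_2).
\end{equation}

\subsection{Hidden Correlation}
Consider a product input with $\Pr[X_1=1]=a$ and $\Pr[X_2=1]=b$. Let $t=a+b$, and let $(\pi_0,\pi_1,\pi_2)=(\bar a\bar b,\ t-2ab,\ ab)$ be the pmf of $X_1+X_2$.

\begin{lemma}\label{lem:hidden}
The input has hidden correlation if $0<a,b<1$ and
\begin{equation}\label{eq:good}
2\bp\,\pi_2(t-1)<\pi_1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $g_1=(1-X_1)/\bar a$ and $g_2=(1-X_2)/\bar b$. Take
\[
f_k=(-1)^k\,\one\{Y=1\}\big(g_k-\EE[g_k|Y=1]\big).
\]
By the law of total covariance, the left side of \eqref{eq:hidden} equals $\Pr[Y=1]$ times
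\begin{equation}\label{eq:varcov}
\mathrm{Var}\big(\EE[g_1+g_2|S]\big)+2\,\EE\big[\mathrm{Cov}(g_1,g_2|S)\big],
\end{equation}
where all moments are conditioned on $Y=1$.

For $S=(1,0)$ and $S=(0,1)$, the mean of $g_1+g_2$ is $1$ and the covariance is $0$. For $S=(1,1)$, the mean is $1+2\pi_2/\pi_1$ and the covariance is $-\pi_2/\pi_1^2$. Let $w=\Pr[S=(1,1)|Y=1]$. Then \eqref{eq:varcov} equals
\begin{equation}\label{eq:w}
\frac{2w\pi_2}{\pi_1^2}\big(2\pi_2(1-w)-1\big).
\end{equation}
We have $w>0$ and $1-w=\bp t/(\pi_1+2\bp\pi_2)$. So \eqref{eq:w} is negative exactly when \eqref{eq:good} holds.
\end{proof}

Condition \eqref{eq:good} fails when both transmitters are almost always on. The next lemma, proved in Appendix~\ref{app:max}, shows that no sensing constraint makes such an input optimal.

\begin{lemma}\label{lem:max}
For any $\lambda\ge0$, every maximizer of $\Ic(P)-\lambda\cdot\EE_P[c]$ over product pmfs satisfies $0<a,b<1$ and \eqref{eq:good}.
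\end{lemma}

\subsection{Proof of Theorem~\ref{thm:example}}
Let $\lambda\ge0$ be a supergradient of $\Col$ at the interior point $D$. Every optimal open-loop input at $D$ is then a maximizer as in Lemma~\ref{lem:max}. It has full support, and by Lemma~\ref{lem:hidden} it has hidden correlation. Theorem~\ref{thm:general} shows that $C(D)=\Col(D)$ if and only if $\Cco(D)=\Col(D)$.

The three pmfs in \eqref{eq:I} determine $P$, so $\Ic$ is strictly concave. Hence \eqref{eq:co} has a unique maximizer $P^*$. If $P^*$ is a product, then $\Cco(D)=\Col(D)$. Conversely, suppose that these values are equal. The average of the inputs in a maximizer of \eqref{eq:ol} is feasible in \eqref{eq:co}. By strict concavity, all these inputs equal $P^*$, so $P^*$ is a product.

Now let $D_1=D_2$. By uniqueness, $P^*$ is symmetric. Describe a symmetric pmf by $a=\Pr[X_k=1]$ and $r=\Pr[X_1=X_2=1]$. Its cost is $\eta\bar a+p\bp r$, and $X_1+X_2$ has pmf $(1-2a+r,\ 2a-2r,\ r)$. If $P^*$ is a product, then $r=a^2$, and $0<a<1$ by Lemma~\ref{lem:max}. At such a point the Karush--Kuhn--Tucker conditions are necessary and sufficient. With multiplier $\mu\ge0$, stationarity reads
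\[
\frac{\partial\Ic}{\partial r}=p^2\ln4=\mu\,p\bp,\qquad
\frac{\partial\Ic}{\partial a}=2p\ln\frac{\bar a}{a}-2p^2\ln2=-\mu\eta .
\]
The first equation gives $\mu>0$, so the constraint must be active. Together the equations give $\ln(a/\bar a)=(\eta/\bp-p)\ln2$. Hence $P^*$ is a product exactly when $D_1=D_2=D^*$, and then $a=a^*$. Substituting into \eqref{eq:I} gives the stated capacity. \hfill$\square$

\begin{remark}
Without distortion constraints, the states may have any joint pmf on $\{0,1\}^2$. The echo then increases the sum capacity if and only if $P_S(1,1)>0$. Indeed, uniform inputs are optimal in open loop, and they are also optimal under cooperation if $P_S(1,1)=0$. If $P_S(1,1)>0$, then $\partial\Ic/\partial r=P_S(1,1)\ln4>0$, so cooperation helps. Formula \eqref{eq:w} still holds, and it is negative because $\pi_2=1/4$. Theorem~\ref{thm:general} applies.
\end{remark}

\subsection{Discussion}
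For $p=0.7$, the value used for the tradeoff curve in \cite{KHKC}, the least symmetric distortion is $0.15$. The exceptional point is $D^*\approx0.1984$, with sum capacity about $1.147$ bits per channel use. Communication favors positively correlated inputs, while sensing favors negatively correlated ones. The two preferences cancel at $D^*$. On either side of $D^*$, the echo can supply correlation of the preferred sign.

For small $p$, take $L=1+\lceil m_1/q\rceil$ in \eqref{eq:lower}. The binomial probability is then at least $1/2$, and so
\[
\exp\big(-O(p^{-1}\ln(1/p))\big)\le C_\infty-C_1\le p^3 .
\]
For $L\le m_0/(12p)$, the Chernoff bound and \eqref{eq:upper} give $C_L-C_1\le2^{-m_0}$. Trees of such depth therefore gain less than any power of $p$. We do not know whether deeper trees can gain a power of $p$.

\appendices
\section{Proof of Lemma~\ref{lem:max}}\label{app:max}
Let $\Lambda=\lambda_1+\lambda_2$ and $\gamma=|1-2p|$, and note that $p\bp=\eta\bar\eta$. By \eqref{eq:cost}, the objective is, up to a constant,
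\begin{align}
\Lc(a,b)&=\Ic+\eta(\lambda_1a+\lambda_2b)-\eta\bar\eta\Lambda\,ab\label{eq:L1}\\
&=\Ic+\frac\eta2(\lambda_1-\lambda_2)(a-b)+\frac{\eta\Lambda}2(1-\pi_0-\gamma\pi_2).\label{eq:L2}
\end{align}
For fixed $b$, this is $p\bp H_2(a)$ plus a concave function of $a$. The infinite slopes of $H_2$ exclude $a\in\{0,1\}$, and the same holds for $b$.

After relabeling the users, we may assume both $a\ge b$ and $\lambda_1\ge\lambda_2$. Indeed, if $a>b$ and $\lambda_1<\lambda_2$, then exchanging $a$ and $b$ would increase \eqref{eq:L2}.

Suppose that \eqref{eq:good} fails, that is,
\begin{equation}\label{eq:bad}
\pi_1\le2\bp\,\pi_2(t-1).
\end{equation}

\emph{Step 1: consequences of stationarity.}
Since $t-1=\pi_2-\pi_0$, \eqref{eq:bad} gives $t>1$, $\pi_2>\pi_0$ and $\pi_1<2\pi_2^2$. It follows that $\pi_1<\pi_2$: use the last inequality if $\pi_2\le1/2$, and $\pi_1+\pi_2\le1$ otherwise. Hence
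\[
(\partial_a+\partial_b)H(X_1+X_2)=-(2t-2)\ln\frac{\pi_2}{\pi_1}-(2-t)\ln\frac{\pi_2}{\pi_0}\le0 .
\]
Setting $(\partial_a+\partial_b)\Lc=0$ in \eqref{eq:L1} now yields
\begin{equation}\label{eq:stat}
\eta\Lambda(1-\bar\eta t)\ge p\bp\ln(\pi_2/\pi_0)>0 .
\end{equation}
Thus $\bp\le\bar\eta<1/t$, and \eqref{eq:bad} gives
\begin{equation}\label{eq:ratio}
\frac{\pi_2}{\pi_1}>\frac{t}{2(t-1)} .
\end{equation}
Substituting $\pi_1=t-2\pi_2$ gives $t^2<2\pi_2(2t-1)$. Since $\pi_2\le t^2/4$, we conclude that $t>3/2$, or equivalently $\bar a+\bar b<1/2$.

We draw two further conclusions. First, $\pi_2/\pi_1>4/3$. For $t\le8/5$ this follows from \eqref{eq:ratio}. For $t>8/5$ it follows from $\pi_2\ge t-1$ and $\pi_1\le2-t$.

Second, $\ln(\bar x/x)$ is convex and decreasing on $(0,1/2)$, so $\ln(\pi_2/\pi_0)\ge2\ln3$. Since $1-\bar\eta t\le1/4$, \eqref{eq:stat} gives $\eta\Lambda\ge8p\bp\ln3$.

\emph{Step 2: an improving move.}
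Increase $\tau=\bar a+\bar b$ while keeping $\pi_0=\bar a\bar b$ fixed and $a\ge b$. Then $a-b$ increases, so the middle term of \eqref{eq:L2} does not decrease. Also $d\pi_1/d\tau=1$ and $d\pi_2/d\tau=-1$. The other two terms of \eqref{eq:L2} have right derivative
\begin{equation}\label{eq:deriv}
p\bp\,M+p^2\ln\frac{\pi_2}{\pi_1}+\frac{\eta\Lambda\gamma}{2},\qquad
M=\frac{\psi(\bar b)-\psi(\bar a)}{\bar b-\bar a},\qquad \psi(x)=x\ln\frac{\bar x}{x}.
\end{equation}
If $a=b$, then $M$ is understood as its limit $\psi'(\bar a)$.

The number $M$ is the average of $\psi'(x)=\ln(\bar x/x)-1/\bar x$ over $[\bar a,\bar b]$. This interval lies in $(0,1/2)$ and has its midpoint below $1/4$. By convexity, the average of $\ln(\bar x/x)$ is at least $\ln3$. The function $1/\bar x$ is increasing and convex. Its average can only grow if we shift the interval to have midpoint $1/4$ and then widen it to $[0,1/2]$, where the average is $\ln4$. Thus $M\ge-\ln(4/3)$.

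Finally, $p/\bp\ge(1-\gamma)/(1+\gamma)\ge1-2\gamma$. By Step 1, the derivative in \eqref{eq:deriv} is strictly greater than
\[
p\bp\Big[-\ln\frac43+(1-2\gamma)\ln\frac43+4\gamma\ln3\Big]\ge0 .
\]
So the move increases $\Lc$, which is a contradiction. \hfill$\square$

\section{Proof of Proposition~\ref{prop:known}}\label{app:known}
The containment of the earlier bounds is shown in \cite[Rem.~2 and Thm.~4]{Liu}. We need only one constraint of \cite[Thm.~3]{Liu}, namely (20b). Specialize it to \eqref{eq:adder} and drop its last two terms, which are nonpositive. With $\uU=(U,U_1,U_2)$, it states that
\begin{align}
R_1+R_2\le{}&I(U_1;Y|UU_2X_2)+I(U_2;Y|UU_1X_1)+I(X_1X_2;YSV_1V_2|\uU)\nonumber\\
&-I(V_1;X_1|\uU X_2Y)-I(V_2;X_2|\uU X_1Y)\label{eq:liu}
\end{align}
for some pmf $P_UP_{U_1X_1|U}P_{U_2X_2|U}P_SP_{Y|X_1X_2S}P_{V_1|\uU X_1Y}P_{V_2|\uU X_2Y}$.

Given $\uU$, the inputs are independent. Let the random variables $a$ and $b$ be their conditional means. We bound three groups of terms.

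\emph{Decoding terms.}
Given $U$, the pair $(U_1,S_1X_1)$ is independent of $(U_2,X_2,S_2)$. Hence
\[
I(U_1;Y|UU_2X_2)\le I(U_1;S_1X_1|U)\le\EE\big[\KL_2(pa\|p/2)\big],
\]
and the same holds for user 2 with $b$.

\emph{Direct term.}
The sum of two independent bits has entropy at most $\frac32\ln2$, the sum capacity of the binary adder MAC \cite{EK}. By \eqref{eq:I},
\[
I(X_1X_2;YS|\uU)\le C_1-p\bp\,\EE\big[\KL_2(a\|\tfrac12)+\KL_2(b\|\tfrac12)\big].
\]

\emph{Compression terms.}
We have $I(X_1X_2;V_1V_2|\uU YS)\le\sum_kI(V_k;X_k|\uU YS)$. For a fixed value of $\uU$, the net contribution of $V_1$ to \eqref{eq:liu} is therefore at most
\[
\Gamma=I(V_1;X_1|YS)-I(V_1;X_1|X_2Y)=I(V_1;X_2|Y)-I(V_1;S|Y).
\]
The inputs are independent given $(Y,S)$ unless $S=(1,1)$. So we always have
\[
\Gamma\le I(V_1;X_2|YS)\le I(X_1;X_2|YS)\le p^2H_2(b).
\]
Moreover, $\Gamma\le0$ if $b\ge p$. To see this, note first that the inputs are independent given $Y=0$ or $Y=2$. Given $Y=1$ and $X_1=0$, the events $\{X_2=0\}$ and $\{S=(1,0)\}$ are both impossible. Given $Y=1$ and $X_1=1$, their probabilities are $\bar b/(\bar b+2\bp b)$ and $\bp/(\bar b+2\bp b)$. So if $b\ge p$, the channel from $X_1$ to $X_2$ given $Y=1$ is a degraded version of the channel from $X_1$ to $S$. This gives $\Gamma\le0$. The same argument applies to $V_2$, with $a$ in place of $b$.

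Combining the three bounds gives $R_1+R_2\le C_1+\EE[\phi(a)+\phi(b)]$, where
\[
\phi(a)=p^2\Big[\KL_2(a\|\tfrac12)+H_2(a)\one\{a<p\}\Big]-\Big[p\,\KL_2(a\|\tfrac12)-\KL_2(pa\|p/2)\Big].
\]
Let $\alpha=2a-1$ and $p\le1/8$, and recall that $\KL_2(a\|\frac12)=\frac12\varphi(\alpha)+\frac12\varphi(-\alpha)$.

If $a\ge p$, the first bracket is at most $\alpha^2$ by \eqref{eq:phi}. If $a<p$, it equals $\ln2$, which is at most $\frac54\alpha^2$ because $|\alpha|\ge3/4$. In both cases the first term of $\phi$ is at most $\frac5{32}p\alpha^2\le0.157\,p\alpha^2$.

By \eqref{eq:phi} and \eqref{eq:Zdiv}, the second bracket equals
\[
\frac p2\,\varphi(-\alpha)-\Big(1-\frac p2\Big)\varphi\Big(\frac{-p\alpha}{2-p}\Big)
\ge p\alpha^2\Big(\ln2-\frac12-\frac{p}{4-2p}\Big)\ge0.159\,p\alpha^2 .
\]
Hence $\phi\le0$ and $R_1+R_2\le C_1$. Strict suboptimality follows from Theorem~\ref{thm:depth}. \hfill$\square$

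\end{document}
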